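# Group Synchronization from Partial and Noisy Measurements: The Computational Threshold for Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $n$ elements of a compact Lie group from pairwise measurements, almost all of which are random outliers. Spectral methods need an inlier rate of order $n^{-1/2}$. We determine how far below this rate one can go when the inliers are noisy and reveal only part of each relative element. Suppose that the group has dimension $m$, that a measurement imposes $k$ constraints, and that the noise has width $n^{-\beta}$. Then the critical inlier rate is $n^{-\alpha_\star}$, where
$$\alpha_\star=\max\{1/2,\ k\beta/(1+m\beta)\}.$$
For inlier rate $n^{-\alpha}$, recovery takes polynomial time if $\alpha<\alpha_\star$, and all estimators of coordinate degree at most $n^\delta$ fail, for some $\delta>0$, if $\alpha>\alpha_\star$. The theorem also covers incomplete graphs and mixtures of hidden noise levels. For rotations in three dimensions with one exact point match per pair, the threshold is $n^{-2/3}$, although exhaustive search succeeds at $n^{-1+\varepsilon}$. The lower bound follows from an inequality for general measurement channels on any compact group.

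**Index Terms:** group synchronization, rotation averaging, outliers, low-degree estimation, statistical-computational gap.

## I. Introduction

Group synchronization asks for unknown elements $g_1,\dots,g_n$ of a group $G$, given information about the relative elements $\gamma_{ij}=g_ig_j^{-1}$. It arises in camera orientation, multi-view registration and cryo-electron microscopy [1], [2]. The pairwise data usually come from a matching procedure that often fails. In the standard model [1], each pair is measured with probability $q$, and a measured pair returns
$$
Y_{ij}=\begin{cases}\text{a measurement of }\gamma_{ij}&\text{with probability }p,\\ \text{a measurement of a uniformly random element}&\text{otherwise.}\end{cases}\tag{1}
$$

The spectral method has its transition at $nqp^2\asymp1$, which is the optimal rate for a fixed finite group [1], [3]. On a continuous group, precise inliers carry much more information. If they report $\gamma_{ij}$ exactly, they can be recognized from cycles whose product is the identity.

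That argument rests on two idealizations. Inliers are noisy in practice, and among the many cycles of outliers some close up to within the noise. A measurement may also be partial: one matched point fixes only two of the three degrees of freedom of a rotation. To our knowledge, it has been open when efficient recovery below the spectral rate is possible in either situation. We answer this question at the level of exponents. Table I compares the results.

**Table I.** Inlier rates for $SO(3)$ with $q=1$, up to factors $n^\varepsilon$.

| Method | Measurement | Inlier noise | Inlier rate |
|---|---|---|---|
| Spectral [1], [3] | full | allowed | $n^{-1/2}$ |
| Cycle search, as in [4] | full | none | $n^{-1}$ |
| This paper, both bounds | full | $n^{-\beta}$ | $n^{-\max\{1/2,\,3\beta/(1+3\beta)\}}$ |
| This paper, both bounds | point match | $n^{-\beta}$ | $n^{-\max\{1/2,\,2\beta/(1+3\beta)\}}$ |
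| This paper, both bounds | point match | none | $n^{-2/3}$ |
| This paper, both bounds | one scalar | $n^{-\beta}$ or none | $n^{-1/2}$ |

### A. Main contributions

- We give an algorithm that works below the spectral rate with partial and noisy measurements. For a fixed noise width, the exponent of its running time stays bounded as the threshold is approached.
- We bound the performance of low-degree estimators for general channels by one integral norm per channel. The bound matches the algorithm.
- We show that partial measurements leave a polynomial gap between the statistical and low-degree thresholds even without noise. We also show that a mixture of noise levels has the threshold of its best single level.

As usual, the low-degree bound is a theorem about a class of estimators. It is evidence of hardness for other algorithms, not a proof of it.

### B. Related work

*1) Algorithms.* Cycle consistency is a classical way to detect outliers [5], [6]. Chen and Goldsmith [4] use it for exact differences over large alphabets. The closest analogue of our result concerns block models with more than $\sqrt n$ communities. There Chin, Mossel, Sohn and Wein [7] found that the spectral threshold can be crossed, and Carpentier, Giraud and Verzelen [8] located the new threshold by motif counting and a low-degree bound. Our wheels adapt the cycles with evenly spaced "fasteners" of [8], and we use a partition inequality of the same kind. In our setting, a false solution can lie at any distance from the truth, so all scales must be controlled together.

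*2) Lower bounds.* Previous low-degree bounds for synchronization support the optimality of the spectral threshold. They treat fixed finite groups or finitely many frequencies [9], [10], and Gaussian models with $n^{o(1)}$ frequencies or dimensions [11]. We use the estimation framework of Schramm and Wein [12] with coordinate degree, as in [10]. Bounding the correlation by a dual certificate that depends on the hidden variables is an idea of Sohn and Wein [13]. Our certificate is an alternating sum in the spirit of the cumulants of [12]. Its new feature is that hidden labels are averaged in rigid blocks, chosen by a density criterion. The remaining integral is bounded by a Hölder inequality over spanning trees, a technique familiar from power counting [14].

## II. Notations and preliminaries

Except in Theorem 2, $G$ is a fixed compact connected Lie group of dimension $m\ge1$. It carries a bi-invariant Riemannian distance $d$ of diameter one and Haar probability measure $d\gamma$. A ball of radius $\tau\le1$ has measure $\asymp\tau^m$. For a pair $e=\{i<j\}$ we write $\gamma_e=g_ig_j^{-1}$. Bi-invariance gives
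$$
d(g_ig_j^{-1},z_iz_j^{-1})=d(g_i^{-1}z_i,\ g_j^{-1}z_j).\tag{2}
$$
Constants $C$ do not depend on $n$.

**Definition 2.1 (Regular measurement).** Let $0<k\le m$. A *$k$-regular measurement* consists of a compact metric space $\mathcal Y$, laws $K_\sigma(\cdot|\gamma)$ on $\mathcal Y$ for noise levels $\sigma\in[0,1]$, and a continuous residual $r(y,\gamma)\ge0$. For some constant $B\ge1$, the following hold.

- **(R1)** The law $\nu=\int K_\sigma(\cdot|\gamma)\,d\gamma$ does not depend on $\sigma$. For $\sigma>0$, $K_\sigma(\cdot|\gamma)$ has a density at most $B\sigma^{-k}$ with respect to $\nu$. As $\sigma\to0$, it converges weakly to $K_0(\cdot|\gamma)$, uniformly in $\gamma$.
- **(R2)** The residual is $B$-Lipschitz in $\gamma$. If $Y\sim K_\sigma(\cdot|\gamma)$, then $r(Y,\gamma)\le\sigma$ almost surely, and for all $\gamma'$ and $\tau>0$,
$$\mathbb P\big(r(Y,\gamma')\le\tau\big)\le B\big(\tau/\max\{\sigma,d(\gamma,\gamma')\}\big)^k.$$
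- **(R3)** There are a faithful orthogonal representation $\varrho$ with $\int\varrho\,d\gamma=0$ and a continuous matrix function $\Psi$ with $\int\Psi\,dK_0(\cdot|\gamma)=\varrho(\gamma)$.

Section IV verifies these conditions for the measurements in Table I. Condition (R3) is used only for the spectral method.

**Definition 2.2 (Observations).** Let $q=n^{-\kappa}$ and $p=n^{-\alpha}$, with $0\le\kappa<1$ and $\alpha>0$. Given $g$, the pairs are independent. An unmeasured pair has $Y_e=*$, and an outlier has law $\nu$. An inlier draws a hidden level $\sigma\sim\mu_n$ and then has law $K_\sigma(\cdot|\gamma_e)$. We assume that $\mu_n\to\delta_0$ weakly and that the *noise profile*
$$
I(\beta)=-\lim_{n\to\infty}\log_n\mu_n([0,n^{-\beta}])\in[0,\infty]
$$
exists for every $\beta\ge0$. An estimator is *consistent* if the average of $d(\hat\gamma_e,\gamma_e)$ over all pairs tends to zero in probability.

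**Definition 2.3 (Low-degree correlation).** A function $f(Y)$ has *coordinate degree* at most $D$ if it is a sum of square-integrable functions, each depending on at most $D$ of the $Y_e$. For independent Haar labels $g_i$, put
$$
\mathrm{Corr}_D=\sup_{f,\varphi}\frac{\mathbb E[f(Y)\varphi(g_1,g_2)]}{\sqrt{\mathbb E f(Y)^2}},
$$
where $f$ has coordinate degree at most $D$, $\mathbb E\varphi=0$ and $\mathbb E\varphi^2=1$.

This class contains all degree-$D$ polynomials in bounded features of the individual measurements. Every such $f$ has $\mathbb E(f-\varphi)^2\ge1-\mathrm{Corr}_D^2$.

We quote two results.

**Fact 1 (Edmonds [15]).** Let $x\ge0$ be edge weights on a multigraph such that every nonempty vertex set $W$ spans weight at most $|W|-1$. Then $x$ is a convex combination of indicator vectors of forests.

**Fact 2 (Matrix Bernstein [16]).** Let $Z_e$ be independent centered symmetric $M\times M$ matrices with $\|Z_e\|\le L$ and $\|\sum\mathbb EZ_e^2\|\le v$. Then $\mathbb P(\|\sum Z_e\|\ge t)\le2M\exp(-t^2/(2v+2Lt/3))$.

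## III. Main results

We first describe the algorithm, then state the theorems and the key lemmas, and finally give the proofs and the running time. Define
$$
\theta(\beta)=\frac{\beta(k-m\kappa)}{1+m\beta},\qquad
\alpha_\star=\max\Big\{\frac{1-\kappa}2,\ \sup_{\beta>0}\big(\theta(\beta)-I(\beta)\big)\Big\}.
$$
Note that $a-\theta(\beta)$ has the same sign as $a-\beta(k-m(a+\kappa))$.

### A. Formulation of wheel search

The algorithm looks for small subgraphs whose measurements can all be fitted. These must be sparse enough to occur among the inliers, and dense enough that false fits are rare.

Suppose that $(1-\kappa)/2\le\alpha<\theta(\beta)-I(\beta)$, and put $a=\alpha+I(\beta)$. Choose $b$, and then a rational $s$, with
$$
\frac a\beta<b<k-m(a+\kappa),\qquad \frac m{k-b}<s<\frac1{a+\kappa}.\tag{3}
$$
Since $a+\kappa\ge1/2$, we have $1<s<2$. Choose an integer $J\ge2$ such that $s'=sJ/(J-1)$ satisfies $s'(a+\kappa)<1$.

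Let $\Phi(\tau)=p\,\mu_n([0,\tau])$, and let the working scale $\tau$ maximize $\Phi(\tau)\tau^{-b}$ on $[n^{-\beta},1]$. The maximum exists by upper semicontinuity. Let $\mathcal N$ be a maximal $\tau$-separated subset of $G$ containing the identity, and put $\tau'=(1+2B)\tau$.

Choose an integer $L$ such that $(s-1)L$ is an integer at least $2$. A *wheel* consists of a cycle on $1,\dots,L$ and a hub, which is joined to those $j$ with $\lfloor(s-1)j\rfloor>\lfloor(s-1)(j-1)\rfloor$. Let $H=(V,E)$ be a chain of $J$ wheels, where the hub of each wheel after the first is a rim vertex of the preceding one. Its *roots* are the first hub $o$ and a rim vertex $o'$ of the last wheel.

**Lemma 1.** *(a) For every $W\subseteq V\setminus\{o,o'\}$, the set $W\cup\{o,o'\}$ spans at most $s'|W|$ edges.*

*(b) For any weights $\lambda_e\ge1$, some spanning tree $\mathcal T$ satisfies $\prod_{e\in E}\lambda_e\ge(\prod_{e\in\mathcal T}\lambda_e)^s$.*

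Fix $i\ne1$. Discarding a remainder, divide the vertices other than $1$ and $i$ into $\lceil7\log n\rceil$ batches. Divide each batch into classes of equal size $n_0\asymp n/\log n$, one class for each non-root vertex of $H$.

A *copy* in a batch is a map $\pi$ that sends $o$ to $1$, $o'$ to $i$, and each other vertex into its class. A *witness* is a copy together with labels $z\in\mathcal N^V$, with $z_o=1$, such that every edge $uv$ of $H$, written with $\pi(u)<\pi(v)$, satisfies
$$
Y_{\pi(u)\pi(v)}\ne*,\qquad r\big(Y_{\pi(u)\pi(v)},z_uz_v^{-1}\big)\le\tau'.
$$

> **Algorithm 1: Wheel search**
>
> **Input:** $Y$, the scale $\tau$, the graph $H$, and the constant $C_0$ of Lemma 3.
>
> 1. Set $\hat g_1=1$. For each $i\ne1$, perform steps 2 and 3.
> 2. In every batch, sample a uniformly random witness and record $z_{o'}$.
> 3. Let $\hat g_i$ be a recorded value that is within $2C_0\tau$ of more than half of the recorded values.
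>
> **Return:** $\hat\gamma_{ij}=\hat g_i\hat g_j^{-1}$. Whenever a required choice does not exist, use the identity.

### B. Main theorems

**Theorem 1.** *For a $k$-regular measurement, the following hold as $n\to\infty$.*

**(a)** *If $\alpha<(1-\kappa)/2$, a spectral estimator is consistent for every $g$.*

**(b)** *If $(1-\kappa)/2\le\alpha<\theta(\beta)-I(\beta)$, then for every $g$, with probability at least $1-1/n$, Algorithm 1 satisfies*
$$\max_e d(\hat\gamma_e,\gamma_e)\le C\tau\le Cn^{-\alpha/k}.$$
*It uses $O(n^{5+4m\beta}\log n)$ operations.*

**(c)** *If $\alpha>\alpha_\star$, there is $\delta>0$ such that $\mathrm{Corr}_D\le n^{-\delta}$ for all $D\le n^\delta$.*

**(d)** *If the inliers are noiseless and $\alpha<1-\kappa$, exhaustive search is consistent for every $g$.*

Parts (a) and (d) use standard arguments and complete the picture. Part (c) comes from the next theorem, which needs no geometric assumption.

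**Theorem 2.** *Let $G$ be any compact metrizable group. Let $K_1,\dots,K_N$ be bounded nonnegative kernels with $\int K_t(y|\gamma)\,d\nu(y)=\int K_t(y|\gamma)\,d\gamma=1$. Given $g$, suppose that the pairs are independent, that each is measured with probability $q$, and that a measured pair has $\nu$-density*
$$1+\sum_{t}p_t\big(K_t(y|\gamma_e)-1\big),\qquad p_t\ge0,\quad\sum_tp_t\le\tfrac12 .$$
*Put $R_t(\gamma,\gamma')=\int K_t(y|\gamma)K_t(y|\gamma')\,d\nu-1$. For any $x_1,\dots,x_N\in(0,1]$, let*
$$
\Lambda=\max_t\max\Big\{n^{x_t}qp_t,\quad 2nqp_t^2,\quad n^{x_t}qp_t^2\,\|R_t\|_{L^{1/x_t}(G\times G)}\Big\}.\tag{4}
$$
*Then $\mathrm{Corr}_D^2\le48N^2D^3\Lambda$ for every $D\ge1$.*

**Remark 3.1.** If all inliers have level $n^{-\beta}$, then $\alpha_\star=\max\{(1-\kappa)/2,\theta(\beta)\}$. In this case $\tau=n^{-\beta}$, so every relative element is recovered to the order of the noise. For noiseless inliers,
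$$\alpha_\star=\max\{(1-\kappa)/2,\ k/m-\kappa\}.$$
This is smaller than the exponent $1-\kappa$ in (d) whenever $k<m$. If $k\le m/2$, then $\alpha_\star$ equals the spectral exponent for every noise profile.

**Remark 3.2.** Part (c) cannot be deduced from hardness of detection. Take exact point matches on $SO(3)$ with $q=1$. Four vertices joined by five edges impose ten constraints on nine degrees of freedom, so pure outliers almost surely admit no exact fit. Such subgraphs of inliers exist once $p\gg n^{-4/5}$. Detection is therefore easy well below the estimation threshold $n^{-2/3}$.

### C. Witness and certificate analysis

*1) Witness analysis.* Under the assumptions of Theorem 1(b), call a pair *good* if it is a measured inlier of level at most $\tau$. This has probability $\omega=q\Phi(\tau)$.

**Lemma 2.** *For large $n$, we have $\omega\ge n^{-a-\kappa-o(1)}$ and $\tau\le n^{-\alpha/k}$. For any $\gamma'$, with $\lambda=\max\{1,d(\gamma_e,\gamma')/\tau\}$,*
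$$\mathbb P\big(Y_e\ne*,\ r(Y_e,\gamma')\le\tau'\big)\le C\omega\lambda^{-(k-b)}.$$

Thus outliers and imprecise inliers together reduce the effective number of constraints from $k$ to $k-b$.

**Lemma 3.** *There is a constant $C_0$ such that, for large $n$, each batch records a value within $C_0\tau$ of $g_ig_1^{-1}$ with probability at least $9/10$.*

*2) Certificate analysis.* In the setting of Theorem 2, integrals over observations are taken with respect to products of $(1-q)\delta_*+q\nu$. Given $g$, the density of $Y_e$ is $\ell_e=1+\Delta_e$, where
$$
\Delta_e=\sum_t\Delta_{e,t},\qquad\Delta_{e,t}(y)=p_t(K_t(y|\gamma_e)-1),\qquad\Delta_{e,t}(*)=0.
$$
For a set $A$ of pairs, write $\ell_A$ and $\Delta_A$ for the products over $A$, and $V(A)$ for its vertex set. A function of $y_A$ is *centered* if its integral in each single coordinate vanishes.

Let $S\supseteq\{1,2\}$. A nonempty $A$ is *attached to $S$* if each of its connected components meets $S$. Its *new vertices* are those of $V(A)\setminus S$. Their number $w$ is at most $|A|$.

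**Lemma 4.** *For every $A$ attached to $S$, there is a bounded function $T_{S,A}(y_A;g)$, involving only the labels in $S\cup V(A)$, such that:*

*(a) it is centered for every $g$;*

*(b) it has the same average as $\Delta_A$ over the labels of the new vertices;*

*(c) for every $g$, $\int T_{S,A}^2/\ell_A\le n^{-w}(2N^2\Lambda)^{|A|}$.*

An *exploration* is a sequence $\mathbf A=(A_1,\dots,A_j)$ of disjoint sets of pairs, with at most $D$ pairs in total, in which $A_l$ is attached to $S_{l-1}$. Here $S_0=\{1,2\}$ and $S_l=S_{l-1}\cup V(A_l)$. Write $\cup\mathbf A$ for its union and $T_{\mathbf A}=\prod_lT_{S_{l-1},A_l}$. For a target $\varphi$, define the certificate
$$
U=\varphi\sum_{j\ge1}(-1)^{j-1}\sum_{\mathbf A=(A_1,\dots,A_j)}\frac{T_{\mathbf A}(Y;g)}{\ell_{\cup\mathbf A}(Y;g)}.\tag{5}
$$

**Lemma 5.** *$\mathbb E[fU]=\mathbb E[f\varphi]$ for every $f$ of coordinate degree at most $D$.*

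### D. Main proofs

#### 1) Proof of Lemma 1

We first show that
$$
|E|=s(|V|-1),\quad\text{and every nonempty }W\subseteq V\text{ spans at most }s(|W|-1)\text{ edges}.\tag{6}
$$
A wheel has $L+1$ vertices and $sL$ edges. A proper arc of $j$ rim vertices has $j-1$ rim edges and at most $(s-1)j+1$ spokes, hence at most $sj$ edges. Summing over arcs proves the bound for proper subsets containing the hub. A set without the hub spans a forest or the whole rim, and $L\le s(L-1)$. Finally, (6) is preserved when two graphs are glued at one vertex.

For (a), suppose first that the roots lie in different components of the induced subgraph. Summing (6) over components gives at most $s|W|$ edges. Otherwise $|W|\ge J-1$, since the roots are at distance at least $J$. Then (6) gives at most $s(|W|+1)\le s'|W|$ edges.

For (b), take a minimum spanning tree. Fix $\lambda\ge1$, and suppose that the edges of weight at most $\lambda$ leave $j$ components. Exactly $j-1$ tree edges have weight above $\lambda$. By (6), at least $s(|V|-1)-s(|V|-j)=s(j-1)$ edges of $H$ join different components, and all of them have weight above $\lambda$. Integrating this comparison against $d\lambda/\lambda$ proves the claim. ∎

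#### 2) Proof of Lemma 2

We have $\Phi(\tau)\ge\Phi(n^{-\beta})=n^{-a+o(1)}$. By maximality and (3),
$$
\Phi(\tau)\tau^{-b}\ge n^{b\beta-a+o(1)}\ge1,\qquad \Phi(\sigma)\le\Phi(\tau)(\sigma/\tau)^b\quad\text{for }\sigma\ge\tau .
$$
In particular $\tau^b\le\Phi(\tau)\le p$, which gives $\tau\le n^{-\alpha/k}$.

By (R2), an inlier of level $\sigma$ passes the test with probability at most $C(\tau/\max\{\sigma,\lambda\tau\})^k$. Splitting the levels dyadically, the inliers contribute at most
$$
Cq\sum_{j\ge0}\Phi(2^j\lambda\tau)(2^j\lambda)^{-k}\le C\omega\lambda^{b-k}.
$$
Averaging (R2) over $\gamma$ at $\sigma=1$ gives
$$
\nu\{y:r(y,\gamma')\le\tau'\}\le B\tau'^k.\tag{7}
$$
Since $\lambda\le1/\tau$, the outliers contribute at most $Cq\tau^b\tau^{k-b}\le C\omega\lambda^{b-k}$. ∎

#### 3) Proof of Lemma 3

Multiplying all labels on the right by $g_1^{-1}$, we may assume $g_1=1$.

**Good copies.** Let $X$ count the copies whose pairs are all good, so that $\mathbb EX=n_0^{|V|-2}\omega^{|E|}$. Two copies that agree on exactly the set $W$ of non-root vertices share exactly the pairs spanned by $W\cup\{o,o'\}$. By Lemmas 1(a) and 2,
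$$
\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\sum_{W\ne\emptyset}(n_0\omega^{s'})^{-|W|}\to0.
$$
Rounding the true labels to $\mathcal N$ moves each relative element by at most $2\tau$. Hence each such copy yields a witness, and there are at least $X$ witnesses.

**Inaccurate witnesses.** Let $Z$ count the witnesses with $d(z_{o'},g_i)>C_0\tau$. For a fixed copy and labeling, put $h_v=g_{\pi(v)}^{-1}z_v$ and $\lambda_{uv}=\max\{1,d(h_u,h_v)/\tau\}$. By (3), $s(k-b)=m+2c$ for some $c>0$. By (2), Lemma 2 and Lemma 1(b), the probability of being a witness is at most
$$
C\omega^{|E|}\sum_{\mathcal T}\prod_{e\in\mathcal T}\lambda_e^{-m-2c},
$$
where the sum is over the spanning trees of $H$.

If $d(h_o,h_{o'})>C_0\tau$, every spanning tree has an edge with $\lambda_e\ge C_0/|V|$. For such labelings the bound is at most $CC_0^{-c}\omega^{|E|}\sum_{\mathcal T}\prod_{e\in\mathcal T}\lambda_e^{-m-c}$.

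A ball of radius $\lambda\tau$, with $\lambda\ge1$, contains at most $C\lambda^m$ points of $\mathcal N$. Therefore
$$
\sup_{z'\in G}\ \sum_{z\in\mathcal N}\max\{1,d(z,z')/\tau\}^{-m-c}\le C .
$$
Sum over the labels from the leaves of $\mathcal T$ towards $o$, and then over copies. This gives $\mathbb EZ\le CC_0^{-c}\,\mathbb EX$, with $C$ independent of $C_0$.

The failure probability is at most $\mathbb P(X<\mathbb EX/2)+2\mathbb EZ/\mathbb EX$. This is below $1/10$ for large $C_0$ and $n$. ∎

#### 4) Proof of Lemma 4

Expand $\Delta_A$ into $N^{|A|}$ products by assigning a type $t(e)$ to each pair. We construct one function for each product, with the bound $n^{-w}(2\Lambda)^{|A|}$ in (c). Their sum then satisfies the lemma by the triangle inequality. Fix an assignment, and write $x_e,p_e,R_e$ for the quantities of type $t(e)$.

**Choice of blocks.** Consider partitions of $S\cup V(A)$ in which $S$ lies within one block. Let $A_{\rm in}$ be the pairs inside blocks, and $A_{\rm out}$ the others. Let $w_{\rm out}$ be the number of blocks minus one, and let $w_{\rm in}=w-w_{\rm out}$. Choose a partition maximizing
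$$\sum_{e\in A_{\rm in}}x_e-w_{\rm in}.$$
The finest allowed partition has $w_{\rm in}=0$, so
$$
w_{\rm in}\le\sum_{e\in A_{\rm in}}x_e.\tag{8}
$$

The pairs of $A_{\rm out}$ form a connected multigraph on the blocks. Merging $j$ blocks increases $w_{\rm in}$ by $j-1$. By maximality, any $j$ blocks thus span weight at most $j-1$. Apply Fact 1 and extend each forest to a spanning tree. We obtain a probability distribution $\xi$ on spanning trees whose edge marginals $x'_e$ satisfy
$$
x_e\le x_e'\le1,\qquad\sum_{e\in A_{\rm out}}x_e'=w_{\rm out}.\tag{9}
$$

**Construction.** Give each block $P$ an independent Haar element $h_P$, except that $h_P=1$ for the block containing $S$. Put $(gh)_i=g_ih_P$ for $i\in P$, and define
$$
T=\mathbb E_h\prod_{e\in A}\Delta_{e,t(e)}(y_e;gh).
$$
This function is centered. For fixed $h$, the map $g\mapsto gh$ fixes the labels in $S$ and preserves the law of the new labels. This proves (a) and (b).

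The factors in $A_{\rm in}$ do not depend on $h$. Hence $T=T_{\rm out}\prod_{e\in A_{\rm in}}\Delta_{e,t(e)}$, where $T_{\rm out}$ involves only the coordinates in $A_{\rm out}$.

**Pairs inside blocks.** Since $\sum_tp_t\le1/2$, we have $\ell_e\ge1/2$ and $|\Delta_{e,t}|\le\ell_e$. Therefore
$$
\int\Delta_{e,t(e)}^2/\ell_e\le\int|\Delta_{e,t(e)}|\le2qp_e .
$$

**Pairs between blocks.** Let $h'$ be an independent copy of $h$, and put $Q_e=|R_e(\gamma_e(gh),\gamma_e(gh'))|$. Then
$$
\int T_{\rm out}^2/\ell_{A_{\rm out}}\le\Big(\prod_{e\in A_{\rm out}}2qp_e^2\Big)\ \mathbb E_{h,h'}\prod_{e\in A_{\rm out}}Q_e .
$$
Along any spanning tree, the pairs $(\gamma_e(gh),\gamma_e(gh'))$ are independent and uniform on $G\times G$. To see this, reveal $h$ and $h'$ outwards from the block containing $S$. Hölder's inequality now gives
$$
\mathbb E\prod_eQ_e=\mathbb E\prod_{\mathcal T}\Big(\prod_{e\in\mathcal T}Q_e^{1/x'_e}\Big)^{\xi(\mathcal T)}
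\le\prod_e\big(\mathbb EQ_e^{1/x'_e}\big)^{x_e'}=\prod_e\|R_e\|_{1/x'_e}.
$$

**Combining the bounds.** By (8) and (9),
$$
n^w\int T^2/\ell_A\le2^{|A|}\prod_{e\in A_{\rm in}}n^{x_e}qp_e\prod_{e\in A_{\rm out}}n^{x'_e}qp_e^2\|R_e\|_{1/x'_e}.
$$
The function $x\mapsto n^x\|R_e\|_{1/x}$ is log-convex, so its maximum on $[x_e,1]$ is at an endpoint. Moreover $\|R_e\|_1\le2$, because $R_e+1$ is nonnegative with mean one. Every factor in the two products is therefore at most $\Lambda$. ∎

#### 5) Proof of Lemma 5

By density, it suffices to consider bounded functions of at most $D$ pairs. Splitting such a function, in each coordinate, into its integral and the remainder writes it as a sum of centered functions. So let $f=\psi(Y_F)$, with $\psi$ bounded and centered and $|F|\le D$.

An exploration with $\cup\mathbf A\not\subseteq F$ contributes zero to $\mathbb E[fU]$, because $T_{\mathbf A}$ is centered. If $\cup\mathbf A\subseteq F$, its contribution without the sign is
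$$
M(\mathbf A)=\mathbb E_g\Big[\varphi\int\psi\,T_{\mathbf A}\,\Delta_{F\setminus\cup\mathbf A}\Big].
$$
Here we replaced $\ell_e$ by $\Delta_e$ outside $\cup\mathbf A$, which is allowed because $\psi$ is centered. For the empty exploration, the same formula gives $M(\emptyset)=\mathbb E[f\varphi]$.

Let $F_0$ be the union of the components of $F$ that meet $\{1,2\}$. Every exploration inside $F$ lies inside $F_0$. If $F_0$ is empty, then $\mathbb E[fU]=0$, and $\mathbb E[f\varphi]=0$ by independence.

Otherwise, call an exploration *complete* if its union is $F_0$. Let $\mathbf A$ be an incomplete exploration inside $F_0$, possibly empty, with final vertex set $S$. Then $A=F_0\setminus\cup\mathbf A$ is attached to $S$. Indeed, a path in $F_0$ towards $\{1,2\}$ uses no explored pair before it first meets $S$.

In $M(\mathbf A)$, the labels of the new vertices of $A$ occur only in the factor $\Delta_A$. By Lemma 4(b), appending $A$ to $\mathbf A$ leaves $M$ unchanged. This operation is a bijection from incomplete to complete explorations, and it increases the length by one. Hence the sum of $(-1)^jM(A_1,\dots,A_j)$ over all explorations inside $F_0$, including the empty one, is zero. This is the claimed identity. ∎

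#### 6) Proof of Theorem 2

By Lemma 5 and Cauchy–Schwarz, it suffices to bound $\mathbb EU^2$.

Given $g$, terms of (5) with different unions are orthogonal: integrate over a pair that belongs to only one of them. A set of $e\le D$ pairs is the union of at most $D^e$ explorations. Cauchy–Schwarz within each union and Lemma 4(c) give
$$
\mathbb EU^2\le\sum_{j\ge1}\ \sum_{(A_1,\dots,A_j)}\ \prod_{l=1}^j n^{-w_l}(2N^2D\Lambda)^{|A_l|},
$$
where $w_l$ is the number of new vertices of $A_l$.

An exploration has at most $D+2$ vertices, and $\binom{D+2}2\le3D^2$. Given the earlier steps, there are thus at most $n^w(3D^2)^e$ choices for a step with $e$ pairs and $w$ new vertices. There are at most $e+1\le2^e$ values of $w$. With $\eta=12N^2D^3\Lambda$, the sum over one step is at most $\sum_{e\ge1}\eta^e$.

If $\eta\le1/4$, then
$$\mathbb EU^2\le\sum_{j\ge1}\Big(\frac\eta{1-\eta}\Big)^j\le2\eta .$$
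If $\eta>1/4$, the bound $\mathrm{Corr}_D^2\le4\eta$ is trivial. ∎

#### 7) Proof of Theorem 1

**Proof of claim (a).** Form the symmetric block matrix $\mathbf M$ with upper blocks $\Psi(Y_{ij})$, using zero on the diagonal and for unmeasured pairs. Let $\mathbf X$ have blocks $\varrho(g_i)\varrho(g_j)^\top$, so that its rank is $\dim\varrho$.

By (R1) and (R3), $\int\Psi\,d\nu=0$. Since $\mu_n\to\delta_0$, the off-diagonal blocks of $\mathbb E\mathbf M$ are $qp(\varrho(\gamma_{ij})+o(1))$, uniformly. Fact 2 gives, with high probability,
$$\|\mathbf M-\mathbb E\mathbf M\|=O(\sqrt{nq\log n}+\log n)=o(nqp).$$
Thus $\|\mathbf M/(qp)-\mathbf X\|=o(n)$. The best approximation of $\mathbf M/(qp)$ of rank $\dim\varrho$ is then within $o(n)$ of $\mathbf X$ in Frobenius norm. Round each block to the nearest point of $\varrho(G)$. The resulting estimator is consistent, because $\varrho^{-1}$ is uniformly continuous.

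**Proof of claim (b).** For a fixed $i$, different batches use disjoint pairs, since the roots are not adjacent. They are therefore independent. By Lemma 3 and Hoeffding's inequality, more than half of them are accurate, except with probability $\exp(-0.32\cdot7\log n)\le n^{-2}$.

On this event step 3 has a valid choice, and every valid choice is within $3C_0\tau$ of $g_ig_1^{-1}$. A union bound over $i$ gives error at most $6C_0\tau$ for all pairs. Lemma 2 bounds $\tau$, and Section III-E gives the running time.

**Proof of claim (c).** Choose $\varepsilon>0$ such that $\alpha+I(\beta)\ge\theta(\beta)+3\varepsilon$ for all $\beta\ge0$. The function $\theta$ extends continuously to $[0,\infty]$, with $\theta(\infty)=k/m-\kappa$. Choose $0=\beta_1<\dots<\beta_{N+1}=\infty$ with $|\theta(\beta_{t+1})-\theta(\beta_t)|\le\varepsilon$.

Temporarily replace every level $\sigma$ by $\max\{\sigma,\zeta\}$, where $0<\zeta<n^{-\beta_N}$. Let type $t$ consist of the inliers with level in $(n^{-\beta_{t+1}},n^{-\beta_t}]$, omitting types of probability zero. Its kernel $K_t$ is the corresponding mixture of densities, which is bounded. For large $n$, its probability satisfies
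$$
p_t\le n^{-a_t},\qquad a_t=\max\{\alpha,\ \theta(\beta_{t+1})+\varepsilon\}.
$$

By (R1) and (R2), $K_{\sigma'}(y|\gamma')\le B\sigma'^{-k}\mathbf 1\{r(y,\gamma')\le\sigma'\}$ almost everywhere. Integrating this against $K_\sigma(\cdot|\gamma)$, using (R2) again, and averaging over the two levels gives
$$
|R_t(\gamma,\gamma')|\le B^2\max\{n^{-\beta_{t+1}},d(\gamma,\gamma')\}^{-k}.
$$
The volume growth of balls now yields, uniformly in $\zeta$,
$$
\|R_t\|_{1/x}\le\begin{cases}C,&x>k/m,\\ Cn^{\beta_{t+1}(k-mx)},&x<k/m.\end{cases}\tag{10}
$$

We choose $x_t<a_t+\kappa$, so that the first term of (4) is polynomially small. The second term is polynomially small because $\alpha>(1-\kappa)/2$. For the third term there are two cases.

- Suppose $a_t+\kappa>k/m$. Take $k/m<x_t<\min\{1,a_t+\kappa\}$ if $k<m$, and take $x_t=1$ if $k=m$. The norm of $R_t$ is then bounded, so the third term is at most a constant times the first.
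- Suppose $a_t+\kappa\le k/m$. Since $a_t>\theta(\beta_{t+1})$, the value $\beta_{t+1}$ is finite. As $x_t\uparrow a_t+\kappa$, the exponent given by (10) for the third term tends to $-a_t+\beta_{t+1}(k-m(a_t+\kappa))$, which is negative. Take $x_t$ close enough to $a_t+\kappa$.

Hence $\Lambda\le n^{-c}$ for some $c>0$ and all large $n$. Theorem 2 gives the claim with $\delta=c/6$, uniformly in $\zeta$.

Finally, fix $n$ and let $\zeta\to0$. If the summands of $f$ are continuous, then $\mathbb E[f\varphi]$ and $\mathbb Ef^2$ converge, by (R1) and dominated convergence. Continuous functions are dense in each of the relevant $L^2$ spaces, so the bound holds in the original model.

**Proof of claim (d).** Take $\tau=n^{-1/k}$, and define $\mathcal N$ and $\tau'$ as before. Over $z\in\mathcal N^n$, maximize the number of measured pairs with $r(Y_{ij},z_iz_j^{-1})\le\tau'$. Put $n_{\rm in}=qp\binom n2$. The rounded truth scores at least $(1-o(1))n_{\rm in}$ with high probability.

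Fix $\varepsilon>0$ and a labeling whose error exceeds $\varepsilon$ on at least an $\varepsilon$ fraction of the pairs. By (R2), (7) and $\tau^k=o(p)$, its expected score is at most $(1-\varepsilon+o(1))n_{\rm in}$. By the Chernoff bound, it reaches $(1-\varepsilon/2)n_{\rm in}$ with probability $e^{-\Omega(n_{\rm in})}$. There are $e^{O(n\log n)}$ labelings, and $n_{\rm in}\asymp n^{2-\kappa-\alpha}\gg n\log n$. A union bound finishes the proof. ∎

### E. Complexity analysis

We take the net as given and count arithmetic operations, group operations and residual evaluations. A witness assigns to each vertex of $H$ one of at most $n|\mathcal N|=O(n^{1+m\beta})$ states, subject to one constraint per edge. Injectivity is automatic because the classes are disjoint.

A wheel has treewidth at most three, and gluing at single vertices preserves this bound. Dynamic programming therefore counts the witnesses and samples one uniformly in $O(n^{4+4m\beta})$ operations. Summing over batches and vertices gives $O(n^{5+4m\beta}\log n)$. The size of $H$ grows near the threshold, but it affects only the constant.

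## IV. Examples

On $SO(3)$, let $d(\gamma,\gamma')$ be the rotation angle of $\gamma^{-1}\gamma'$ divided by $\pi$. In each example below, $\nu$ is the uniform law on $\mathcal Y$, and (R1) is immediate.

1. *Full measurements on any $G$ ($k=m$).* Here $Y$ is uniform on the ball of radius $\sigma$ about $\gamma$, and $r=d$. Take $\Psi=\varrho$, a faithful orthogonal representation with its trivial summands removed.
2. *Point matches on $SO(3)$ ($k=2$).* Here $Y=(v,v')$, where $v$ is uniform on $S^2$ and $v'$ is uniform on the cap of angle $\pi\sigma$ about $\gamma v$. Take $r=\angle(v',\gamma v)/\pi$ and $\Psi=3v'v^\top$.
3. *Scalar measurements on $SO(3)$ ($k=1$).* Here $Y=(v,v',y)$, where $v,v'$ are independent and uniform on $S^2$, and $y\in\mathbb R/2\mathbb Z$ is uniform within distance $\sigma$ of $\langle v',\gamma v\rangle$. Take $r$ to be the distance from $y$ to $\langle v',\gamma v\rangle$ on this circle, and $\Psi=3\pi\sin(\pi y)v'v^\top$.

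In the last two examples, direct integration gives (R3) with $\varrho(\gamma)=\gamma$.

To check (R2), write $d=d(\gamma,\gamma')$. The event $r(Y,\gamma')\le\tau$ requires the noiseless values for $\gamma$ and $\gamma'$ to be within $\sigma+\tau$ of each other. Given the directions that determine these values, it has probability at most $C\min\{1,(\tau/\sigma)^k\}$. It therefore suffices to show that the noiseless values are within $t$ with probability at most $C(t/d)^k$.

This is trivial in Example 1. For the others, let $\phi$ be the angle between $v$ and the axis of $\gamma^{-1}\gamma'$. Then $\|\gamma v-\gamma'v\|\ge2d\sin\phi$. Example 2 follows from $\mathbb P(\sin\phi\le t)\le t^2$. In Example 3, given $v$, the difference of the two values is uniform on an interval of half-length $\|\gamma v-\gamma'v\|\le2$. The claim follows from $\mathbb E[1/\sin\phi]=\pi/2$.

Every radially nonincreasing noise density is a mixture of uniform laws on balls, so such noise fits Definition 2.2 through the choice of $\mu_n$. Langevin (von Mises–Fisher) noise of width $n^{-\beta_0}$ in the $SO(3)$ examples has $I(\beta)=(k+2)\max\{\beta-\beta_0,0\}$. Since $\theta'\le k$, its threshold equals that of uniform noise of the same width.

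## V. Conclusion

We have located the inlier exponent for synchronization with regular measurements: on one side recovery takes polynomial time, and on the other low-degree estimators fail. The exponent is set by the sampling rate, the dimension of the group, the number of constraints per measurement and the noise profile. Precision improves on the spectral exponent only if a measurement fixes more than half of the degrees of freedom.

The theorem does not decide the boundary case $\alpha=\alpha_\star$, and wheel search is too slow for direct practical use. The common lines of cryo-electron microscopy [2] also impose two constraints per pair, but their directions are determined by the unknown rotations, so (R2) fails. Whether their threshold is also $n^{-2/3}$ remains open.
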